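\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Up}{Up}
\DeclareMathOperator{\Down}{Down}
\DeclareMathOperator{\spin}{spin}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}

\title{Approximate exclusion: an infinitary axiomatization and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
An approximate exclusion atom $x|_p y$ holds in a finite team if deleting at most a fraction $p$ of the assignments leaves $x$ and $y$ without a common value. H\"aggblom proposed a finite system of rules for these atoms and stated its completeness for consequences of degree $p<\frac12$, under a gap condition on the assumptions. We show that this system misses valid consequences, and we prove a completeness theorem with neither restriction. Two rules, one of them infinitary, derive all consequences of arbitrary sets of atoms. No effective system can do the same. For every fixed rational $p$ with $0<p\le\frac12$, deciding whether a finite set of atoms of rational degrees implies $x|_p y$ is $\Pi^0_1$-complete, even if all but two assumptions have degree $0$. The least degree implied by such a finite set can nevertheless be computed to any precision. Throughout, there are infinitely many variables and no bound on the number of values.
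\bigbreak
\noindent\textbf{Keywords.} Exclusion dependency, Approximate exclusion, Implication problem, Undecidability, Team semantics.

\section{Introduction}

In the team semantics of Hodges \cite{Hodges} and V\"a\"an\"anen \cite{Vaananen07}, formulas are evaluated in sets of assignments, so that database dependencies become atomic formulas. In this way Galliani \cite{Galliani} obtained exclusion atoms from the exclusion dependencies of Casanova and Vidal \cite{CasanovaVidal}.

Kivinen and Mannila \cite{KivinenMannila} measured the failure of a functional dependency by the fraction of rows that must be deleted, and V\"a\"an\"anen \cite{Vaananen17} studied the resulting logic. H\"aggblom \cite{Haggblom} introduced the corresponding approximate exclusion atoms $x|_p y$ and gave eight sound rules for them. Theorem~3.7 of \cite{Haggblom} states that these rules are complete if $p<\frac12$ and the degrees above $p$ in the assumptions, when there are any, have a minimum. Fr\"ohlich, H\"aggblom, Hirvonen and Hirvonen \cite{FHHH} recently found a consequence that is missing from the system for approximate dependence. We know of no earlier result of this kind for approximate exclusion.

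We study the same implication problem as \cite{Haggblom}. Example~\ref{ex:missing} shows that the completeness theorem there fails as stated. We replace it by two results.

First, we give a system that is sound and complete for all sets of assumptions and all real degrees in $[0,1]$ (Theorem~\ref{thm:complete}). One rule applies a finite randomized procedure for choosing the rows to keep. The other passes to the limit in the degree. For finitely many assumptions of rational degrees, it follows that the least implied degree is computable to any precision (Corollary~\ref{cor:approx}).

Second, we show that no effective addition to the rules of \cite{Haggblom} makes them complete. For each fixed rational $p$ with $0<p\le\frac12$, implication of an atom of degree $p$ by finitely many atoms of rational degrees is $\Pi^0_1$-complete (Theorem~\ref{thm:undecidable}). The reduction uses atoms of unbounded length, but only two assumptions of positive degree.

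The limit rule is an Archimedean rule of the kind used in probability logic \cite{OR}; such infinite consequences were noted in \cite{Vaananen17,Haggblom}. The completeness proof rests on a representation theorem of Crane and Towsner \cite{CT}. The undecidability proof passes through functions of consecutive independent random variables. Extremal problems for such functions, including the constant $\frac13$ that we use, were studied by Trotter and Winkler \cite{TW}; see also \cite{MN}. Forcing functions by finitely many densities, and storing information in dyadic intervals, are ideas from the theory of finitely forcible graphons \cite{LS,CKM}. Hatami and Norine \cite{HN} proved undecidability for inequalities between graph densities. We also borrow Post's use of equations to simulate a deterministic machine \cite{Post}, and the use of oriented paths as labels, as in \cite{FV}.

Since a team is a single database relation, the results are equally statements about exclusion dependencies.

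\section{Approximate exclusion atoms}

A \emph{team} $T$ is a finite set of assignments, also called \emph{rows}, on an infinite set $\mathcal V$ of variables. The values come from an arbitrary set. Let $x,y$ be nonempty tuples of variables of the same length; repetitions are allowed. The \emph{pairs} of $x|y$ are the pairs $\langle x_i,y_i\rangle$. The \emph{conflict graph} of $x|y$ on $T$ has an arc $s\to t$ whenever $s(x)=t(y)$, where $s=t$ is permitted.

For $0\le p\le1$, we have $T\models x|_p y$ if deleting at most $p|T|$ rows destroys all arcs \cite{Haggblom}. We call $p$ the \emph{degree}. We write $\Sigma\models x|_p y$ if every team satisfying all atoms in $\Sigma$ satisfies $x|_p y$.

A finite family of assignments to finitely many variables, with nonnegative rational weights, will also be treated as a team. To obtain an actual team, repeat each assignment in proportion to its weight and tell the copies apart by an unused variable.

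Given $x|y$, we say that a set $S$ of tuples of values \emph{misses} a row $s$ unless $s(x)\in S$ and $s(y)\notin S$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=(\roman*)]
\item $T\models x|_p y$ if and only if some set $S$ misses at most $p|T|$ rows.
\item $T\models uv|_q uu$ if and only if at most $q|T|$ rows satisfy $s(u)=s(v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) There is no arc between rows that $S$ does not miss. Conversely, if $T'\subseteq T$ contains no arc, then $\{s(x):s\in T'\}$ misses no row of $T'$.

(ii) Every arc starts at a row with $s(u)=s(v)$, and every such row has a loop.
\end{proof}

The next example shows that two assumptions can interact even when $p<\frac12$.

\begin{example}\label{ex:missing}
For distinct variables $o,a,b,c$ we have
\[
\{\,a|_{1/2}\,o,\ \ bc|_0\,bb\,\}\models oaob\,|_{3/8}\,ooac .
\]
Indeed, both ends of an arc for the consequence satisfy $s(a)=s(o)$. Such rows have loops for $a|o$, so they form at most half of the team. Choose a uniformly random set $S$ of values, and keep such a row only if $s(b)\in S$ and $s(c)\notin S$. No arc survives. Since $s(b)\ne s(c)$, each of these rows is kept with probability $\frac14$. On average we therefore delete at most $\frac38$ of the team.

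Neither assumption suffices alone. For the first, take one constant row and one row of distinct new values. For the second, take two rows with $o=a=0$ in which $bc$ has the values $\langle1,2\rangle$ and $\langle3,1\rangle$. In both teams one of the two rows must be deleted. The rules of \cite{Haggblom} are sound and have at most one premise each, so they do not derive this consequence. This contradicts \cite[Theorem~3.7]{Haggblom}.
\end{example}

\section{Rules for all degrees of approximation}

Fix atoms $u_1|v_1,\dots,u_m|v_m$ and $x|y$, where $m\ge0$ and $|x|=n$, and let $V$ be the set of their variables. In view of Lemma~\ref{lem:basic}(i), we consider structures with relations $R_1,\dots,R_m$, where $R_i$ has arity $|u_i|$.

The \emph{type} of an assignment $s$ from $V$ to a structure is the isomorphism class of the substructure on its range, together with $s$. There are finitely many types. A type \emph{breaks} $i$ unless $s(u_i)\in R_i$ and $s(v_i)\notin R_i$.

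Give each set of at most $n$ elements of a structure a uniform label in $[0,1]$ and a uniformly random linear ordering, all independently. The \emph{local data} of a tuple $\bar a=\langle a_1,\dots,a_n\rangle$ consist of its quantifier-free type and, for each $I\subseteq\{1,\dots,n\}$, the label of $\{a_i:i\in I\}$ and the preorder that the ordering of this set induces on $I$.

A \emph{selector} is a Borel function $\Phi$ from local data to $\{0,1\}$. It defines the random set $S_\Phi$ of tuples on which it takes the value $1$. The probability that $S_\Phi$ misses an assignment depends only on its type $\tau$, and we denote it by $\err_\Phi(\tau)$. A selector is \emph{finite} if, for some integer $K$, it depends on each label $\xi$ only through $\lceil K\xi\rceil$. A finite selector is a finite table, from which the rational numbers $\err_\Phi(\tau)$ can be computed.

\begin{definition}
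The rules are the following, where all degrees lie in $[0,1]$.
\begin{enumerate}[align=left]
\item[(Sel)] $u_1|_{q_1}v_1,\dots,u_m|_{q_m}v_m\vdash x|_p y$, provided that there are a finite selector $\Phi$, a rational $c$ and rationals $\lambda_1,\dots,\lambda_m\ge0$ such that
\[
\err_\Phi(\tau)\le c+\sum_{i:\ \tau\text{ breaks }i}\lambda_i\quad\text{for every type }\tau,
\qquad c+\sum_i\lambda_iq_i\le p .
\]
\item[(Lim)] $\{x|_{p'}y: p'\in\mathbb Q,\ p<p'\le1\}\vdash x|_p y$.
\end{enumerate}
We write $\Sigma\vdash x|_p y$ if $x|_p y$ lies in the closure of $\Sigma$ under these rules.
\end{definition}

\begin{lemma}[Soundness]
If $\Sigma\vdash x|_p y$, then $\Sigma\models x|_p y$.
\end{lemma}
\begin{proof}
The rule (Lim) is clearly sound. For (Sel), let a nonempty team satisfy the premises, and choose the relations $R_i$ on its values by Lemma~\ref{lem:basic}(i). At most a fraction $q_i$ of the rows break $i$. Hence the expected fraction of rows missed by $S_\Phi$ is at most $c+\sum_i\lambda_iq_i\le p$, and Lemma~\ref{lem:basic}(i) applies to some outcome.
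\end{proof}

We need the following special case of \cite[Theorem~3.2]{CT}. That theorem covers every countable ultrahomogeneous structure with the $k$-disjoint amalgamation property for all $k$. This property is immediate when the relations are unconstrained.

\begin{theorem}[Crane and Towsner]\label{thm:CT}
Let $\mathfrak M$ be the Fra\"iss\'e limit of all finite structures in a finite relational signature. Let $S$ be a random $n$-ary relation on $\mathfrak M$ such that every isomorphism between finite substructures preserves the law of the restriction of $S$. Then $S$ has the same law as $S_\Phi$ for some selector $\Phi$.
\end{theorem}

\begin{lemma}\label{lem:finite}
Let $\Sigma$ be finite, $\Sigma\models x|_p y$ and $p<p'\le1$. Then one application of \textup{(Sel)} derives $x|_{p'}y$ from $\Sigma$.
\end{lemma}
\begin{proof}
Discard the atoms of degree $1$, and let the others be $u_i|_{q_i}v_i$. If $u_i=v_i$ for some $i$, every type breaks $i$. We can then use any finite selector, a large $\lambda_i$, $c=1-\lambda_i$ and $\lambda_j=0$ for $j\neq i$.

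Otherwise some type $\tau_0$ breaks nothing: take $s$ injective and $R_i=\{s(u_i)\}$. Let $W$ be the polytope of probability vectors $w$ on types that give the types breaking $i$ total mass at most $q_i$, for every $i$. Its rational points are dense, since we may round coordinates down and give the remaining mass to $\tau_0$.

Choose structures $\mathfrak A_N$ on $\{1,\dots,N\}$ with the following property. For all finite $\mathfrak B\subseteq\mathfrak B'$ there is $\gamma>0$ such that each embedding of $\mathfrak B$ into $\mathfrak A_N$ has $(\gamma+o(1))N^{|B'|-|B|}$ extensions to $\mathfrak B'$, uniformly in the embedding. The initial segments of a uniformly random structure on the positive integers have this property almost surely. For one-point extensions this follows from the Chernoff bound and the Borel--Cantelli lemma, and the general case follows by iteration.

Fix a large $N$ and a rational $w\in W$. Divide the weight $w_\tau$ equally among the assignments of type $\tau$ into $\mathfrak A_N$. The resulting team satisfies $\Sigma$, so some $S\subseteq\{1,\dots,N\}^n$ misses weight at most $p$. As there are finitely many sets $S$, the same holds for all $w\in W$. The minimax theorem now gives a random set $S_N$ with
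\[
\sum_\tau w_\tau\,\delta_N(\tau)\le p\qquad\text{for all }w\in W,
\]
where $\delta_N(\tau)$ is the probability that $S_N$ misses a uniformly random assignment of type $\tau$.

For a finite structure $\mathfrak B$, pull $S_N$ back along a uniformly random embedding of $\mathfrak B$ into $\mathfrak A_N$. Along a subsequence, the laws of these relations converge for every $\mathfrak B$. If $\mathfrak B\subseteq\mathfrak B'$, the restriction to $\mathfrak B$ of a uniform embedding of $\mathfrak B'$ is asymptotically uniform. The limit laws are therefore compatible with all embeddings. By Kolmogorov's extension theorem they define a random relation as in Theorem~\ref{thm:CT}. The resulting selector has $\err_\Phi(\tau)=\lim\delta_N(\tau)$ for every $\tau$.

A Borel subset of a cube can be approximated in measure by unions of grid cells. Hence a finite selector $\Phi'$ satisfies $\max_{w\in W}\sum_\tau w_\tau\err_{\Phi'}(\tau)<p'$. Linear programming duality gives $c$ and $\lambda_i\ge0$ that satisfy the first condition of (Sel) and have $c+\sum_i\lambda_iq_i<p'$. Round them up to sufficiently close rationals.
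\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
Let $\Sigma$ be any set of approximate exclusion atoms and let $0\le p\le1$. If $\Sigma\models x|_p y$, then $\Sigma\vdash x|_p y$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:finite} and (Lim), it suffices to derive from $\Sigma$ a finite set that implies $x|_p y$. Let $V_0$ be the set of variables of $xy$. Call a pair \emph{foreign} if it contains a variable outside $V_0$. We modify $\Sigma$ in two steps.

First, discard every atom that has a foreign pair of two different variables. If a remaining atom $u|_qv$ has foreign pairs, they have the form $\langle z,z\rangle$. Change them to $\langle x_1,x_1\rangle$ to get $u'|v'$, and replace the atom by $u'v'|_qu'u'$. The new atom follows from the old one by (Sel): select the tuples whose two halves differ, and take $c=0$ and $\lambda_1=1$.

The new set still implies $x|_p y$. Given a team satisfying it, replace all entries outside $V_0$ by pairwise distinct new values. The discarded atoms then have no arcs. A replaced atom has only loops, at the rows with $s(u')=s(v')$. So the modified team satisfies $\Sigma$, and its conflict graph for $x|y$ is unchanged.

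Second, two atoms $u|_qv$ and $u'|_qv'$ with the same set of pairs are derivable from each other by (Sel). Indeed, choose $\pi$ with $\langle u_j,v_j\rangle=\langle u'_{\pi(j)},v'_{\pi(j)}\rangle$ for all $j$, and select $\bar a$ when $\langle a_{\pi(j)}\rangle_j\in R_1$. Only finitely many sets of pairs over $V_0$ exist. For each one that occurs, keep a single atom whose degree is the infimum of the degrees with which it occurs. This atom is derivable by (Sel) and (Lim), and it implies all the atoms it replaces.
\end{proof}

\begin{corollary}\label{cor:approx}
Given $x|y$ and a finite set $\Sigma$ of atoms of rational degrees, the least $p$ with $\Sigma\models x|_p y$ can be computed to any prescribed precision.
\end{corollary}
\begin{proof}
Start with the bounds $0$ and $1$. Enumerating the weighted teams that satisfy $\Sigma$ gives lower bounds converging to the least $p$. By Lemma~\ref{lem:finite}, enumerating the instances of (Sel) gives upper bounds converging to it.
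\end{proof}

\section{Correlation systems and templates}

We now prepare the undecidability proof with two auxiliary problems. In this section $\xi_i$, $i\in\mathbb Z$, are independent and uniform in $[0,1]$, and null sets are ignored.

\begin{definition}
A \emph{correlation system} consists of finitely many symbols $f$ of arities $0\le k_f\le4$ and finitely many constraints $d(f,g,j)\le\delta$, where $j\in\{0,1,2,3\}$ and $\delta\in[0,1]$ is rational. An \emph{interpretation} gives each symbol a measurable function $[0,1]^{k_f}\to\{\pm1\}$, and
\[
d(f,g,j)=\Pr\bigl[f(\xi_0,\dots,\xi_{k_f-1})\ne(-1)^jg(\xi_j,\dots,\xi_{j+k_g-1})\bigr].
\]
In a \emph{step interpretation}, all functions are constant on the cells of a grid of side $1/N$, for some $N$. A \emph{mixture} is a finitely supported probability distribution on interpretations; for a mixture, $d$ is averaged.

The system is \emph{solvable} if some mixture satisfies all constraints. It is \emph{almost solvable} if, for every $\eta>0$, some mixture of step interpretations satisfies all constraints up to an additive error $\eta$.
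\end{definition}

In a two-counter machine, each state $q$ other than the final state $q_{\mathrm{fin}}$ has one instruction. An \emph{increment} increases counter $i\in\{1,2\}$ and goes to $q'$. A \emph{test} goes to $q'$ if counter $i$ is zero, and otherwise decreases it and goes to $q''$. The machine \emph{halts} if the run from $(q_0,0,0)$ reaches $(q_{\mathrm{fin}},0,0)$. Halting is $\Sigma^0_1$-complete \cite{Minsky}.

\begin{lemma}\label{lem:machine}
From a two-counter machine one can compute a correlation system that is solvable if the machine does not halt, and is not almost solvable if it halts. The system has at least two symbols, among them a nullary symbol $c$, and $j$ is odd in each constraint with $f=g$.
\end{lemma}
\begin{proof}
\emph{Equations.} Let $L(s)=s/2$ and $Z(s)=(1+s)/2$. Let $L_i$ and $Z_i$ apply these maps to coordinates $2i-1$ and $2i$ of $[0,1]^4$. Take a nullary symbol $b$ and a $4$-ary symbol $F_q$ for each state. Consider the equations
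\begin{equation}\label{eq:machine}
\begin{aligned}
&F_q=F_{q'}\circ L_i&&\text{for each increment},\\
&F_q\circ Z_i=F_{q'}\circ Z_i,\qquad F_q\circ L_i=F_{q''}&&\text{for each test},\\
&F_{q_0}\circ Z_1Z_2=b,\qquad F_{q_{\mathrm{fin}}}\circ Z_1Z_2=-b.
\end{aligned}
\end{equation}
For $\gamma\in\{\mathrm{id},L,Z\}$ define the \emph{rotation}
\[
(\rho_\gamma F)(t_1,t_2,t_3,s)=-F(\gamma s,t_1,t_2,t_3).
\]
Then $\rho_{\gamma_4}\rho_{\gamma_3}\rho_{\gamma_2}\rho_{\gamma_1}F=F\circ(\gamma_1\times\gamma_2\times\gamma_3\times\gamma_4)$. Write each side of \eqref{eq:machine}, other than $\pm b$, as four rotations, and introduce a symbol for the result of each rotation. The two sides of an equation for an instruction share their last symbol. We are left with equations $G=\rho_\gamma F$ and two equations $G=\pm b$.

\emph{The intended mixture.} Put $X(q,n_1,n_2)=-1$ if the run from $(q,n_1,n_2)$ reaches $(q_{\mathrm{fin}},0,0)$, and $X(q,n_1,n_2)=1$ otherwise. A step of the machine does not change $X$. Let $\nu(s)=\lfloor\log_2(1/s)\rfloor$, so that $\nu(Ls)=\nu(s)+1$ and $\nu(Zs)=0$. Let $b$ be a fair random sign, and put
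\[
F_q(t_1,t_2,t_3,t_4)=
\begin{cases}
\sgn(\nu(t_2)-\nu(t_1))&\text{if }\nu(t_1)\ne\nu(t_2),\\
\sgn(\nu(t_4)-\nu(t_3))&\text{if }\nu(t_1)=\nu(t_2)\text{ and }\nu(t_3)\ne\nu(t_4),\\
b\,X(q,\nu(t_1),\nu(t_3))&\text{otherwise.}
\end{cases}
\]
The equations for the instructions hold. The last two equations hold if the machine does not halt. Interpret the other $4$-ary symbols by the rotations. Each $F_q$ is nondecreasing in its first and third arguments and nonincreasing in the others, and rotations preserve this pattern. Add further symbols, interpreted by
\[
c=1,\qquad O(s,t)=\sgn(s-t),\qquad P_\gamma(s',s)=\sgn(\gamma s'-s).
\]

\emph{Constraints.} We bound the following quantities.
\begin{enumerate}[label=(\alph*)]
\item $d(O,O,1)$, by its intended value $\frac13$.
\item $d(O,P_\gamma,1)$, $d(P_\gamma,O,1)$, $d(P_\gamma,c,0)$ and $d(P_\gamma,c,1)$, by their intended values.
\item For each equation $G=\rho_\gamma F$: $d(F,G,1)$, $d(G,P_\gamma,3)$ and $d(P_\gamma,F,1)$, by their intended values.
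\item $d(G,b,0)$ for the equation $G=b$, and $d(G,b,1)$ for the equation $G=-b$, by $0$.
\end{enumerate}
The quantities in (c) are the probabilities of the three pairwise equalities among
\begin{equation}\label{eq:triple}
F(s,\bar t),\qquad G(\bar t,s'),\qquad P_\gamma(s',s).
\end{equation}
Their sum is $1$ plus twice the probability that all three signs agree. In the intended mixture the signs never all agree, since $G(\bar t,s')=-F(\gamma s',\bar t)$ and $F$ is nondecreasing in its first argument. So the three bounds in (c) sum to $1$.

The bounds are rational and can be computed without knowing $X$. Those in (b) are volumes of finite unions of rational polytopes. The last two bounds in (c) depend only on the averages of $F$ and $G$ over $b$, in which the term $bX$ is replaced by $0$. These averages are determined by comparing the numbers $\nu(t_i)$ and their differences with constants. The integral of $P_\gamma$ over either argument is a rational affine function on each half of $[0,1]$. Summing geometric series thus gives rational values. They come from a fixed finite list that does not depend on the machine.

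If the machine does not halt, the intended mixture solves the system.

\emph{The converse.} Consider a sequence of mixtures of step interpretations whose errors tend to $0$. Write $F\approx F'$ if the expected measure of $\{F\ne F'\}$ tends to $0$. Multiplying all functions by $c$ changes no value of $d$, so assume $c=1$.

In each interpretation put
\[
w_+(s)=\int O(s,t)\,dt,\qquad w_-(s)=\int O(t,s)\,dt,\qquad w=\frac{w_+-w_-}2,\qquad z=\frac{w_++w_-}2 .
\]
After permuting the grid intervals simultaneously in all functions, we may assume that $w$ is nondecreasing. With $\iota(s)=2s-1$ we have
\[
\int w^2=\frac12\iint O(s,t)\bigl(w(s)-w(t)\bigr)\le\frac12\iint|w(s)-w(t)|=\int w\iota .
\]
Also $\int\iota^2=\frac13$ and $2d(O,O,1)-1=\int w_+w_-=\int z^2-\int w^2$. Therefore
\[
\int(w-\iota)^2+\int z^2\le\frac13-\int w^2+\int z^2=2\Bigl(d(O,O,1)-\frac13\Bigr).
\]
By (a), $w_+\to\iota$ and $w_-\to-\iota$ in mean square.

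Write $P=P_\gamma$. We have
\[
1-2d(O,P,1)=-\iint w_-(s')P(s',s),\qquad 1-2d(P,O,1)=-\iint w_+(s)P(s',s).
\]
By (b), the expectations of $\iint\iota(s')P$ and $-\iint\iota(s)P$ are at least their intended values minus $o(1)$, and the expectation of $\iint P$ tends to its intended value. If $\alpha\in\{\frac12,1\}$ is the slope of $\gamma$, then $2(\gamma s'-s)$ equals $\alpha\iota(s')-\iota(s)$ plus a constant. Hence
\[
\mathbb E\iint(\gamma s'-s)P(s',s)\ge\iint|\gamma s'-s|-o(1),
\]
and so $P\approx\sgn(\gamma s'-s)$.

Now consider an equation $G=\rho_\gamma F$. By (c), the signs in \eqref{eq:triple} all agree with probability $o(1)$, even after $P$ is replaced by $\sgn(\gamma s'-s)$. For fixed $\bar t$, let
\[
B_\pm=\{s':F(\gamma s',\bar t)=G(\bar t,s')=\pm1\}.
\]
If $s''<s'$ both lie in $B_+$, then all three signs are $+1$ at $s=\gamma s''$. If $s''>s'$ both lie in $B_-$, then all three are $-1$ at $s=\gamma s''$. These pairs $(s,s')$ have measure
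\[
\frac\alpha2\bigl(|B_+|^2+|B_-|^2\bigr)\ge\frac18\,|B_+\cup B_-|^2 .
\]
Averaging over $\bar t$ and over the mixture gives $G\approx\rho_\gamma F$.

Rotations, and composition with a fixed product of the maps $L_i$ and $Z_i$, preserve $\approx$. Together with (d), this shows that \eqref{eq:machine} holds with $\approx$ in place of equality. Consequently the function $F_q\circ L_1^{n_1}L_2^{n_2}Z_1Z_2$ is unchanged up to $\approx$ when $(q,n_1,n_2)$ makes one step. If the machine halted, finitely many steps would give $b\approx-b$, which is impossible.
\end{proof}

Next we pass to a form in which all shifts are $1$ and all bounds are equal.

\begin{definition}
A \emph{template} consists of an integer $M\ge2$, a finite directed multigraph, and sets $I_a\subseteq\{0,\dots,7\}$ for its vertices and $I_e\subseteq\{0,\dots,8\}$ for its arcs. For each arc $e:a\to b$ and $0\le i\le7$ we require
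\[
i\in I_a\iff i\in I_e,\qquad i\in I_b\iff i+1\in I_e .
\]
An interpretation gives each vertex $a$ a measurable function $f_a:[0,1]^8\to\{\pm1\}$ that depends only on the coordinates in $I_a$. The constraints are
\[
d(e):=\Pr\bigl[f_a(\xi_0,\dots,\xi_7)=f_b(\xi_1,\dots,\xi_8)\bigr]\le1/M\qquad\text{for all }e:a\to b .
\]
Solvability and almost solvability are defined as before.
\end{definition}

\begin{lemma}\label{lem:template}
From a system $\mathcal S$ as in Lemma~\ref{lem:machine} one can compute a template with the following properties. If $\mathcal S$ is solvable, then so is the template. If the template is almost solvable, then so is $\mathcal S$.
\end{lemma}
\begin{proof}
We first force a known proportion of constant interpretations into every solution, and then replace each constraint by a path.

\emph{Adding constant interpretations.} Let $\mathcal Z$ be the set of maps $\sigma$ from the symbols of $\mathcal S$ to $\{\pm1\}$ with $\sigma(c)=1$. For each $\sigma\in\mathcal Z$ add nullary symbols $h_\sigma,h'_\sigma$. For each $\sigma$ and each old symbol $f$, we shall bound the probabilities of the three events
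\begin{equation}\label{eq:events}
f\ne\sigma(f)h_\sigma,\qquad f\ne\sigma(f)h'_\sigma,\qquad h_\sigma=h'_\sigma .
\end{equation}
These probabilities have the form $d(\cdot,\cdot,j)$ with $j\in\{0,1\}$. Either exactly one of the events occurs or all three do.

For $\sigma\in\mathcal Z$ and $\zeta=\pm1$, let $\omega_{\sigma,\zeta}$ be the constant interpretation with $f=\sigma(f)$ for old symbols, $h_\sigma=h'_\sigma=1$, and $h_{\sigma'}=\zeta=-h'_{\sigma'}$ for $\sigma'\ne\sigma$. In it, exactly one event of each triple \eqref{eq:events} occurs. Let $\mathbf 1\in\mathcal Z$ be the constant map. For $\sigma\ne\mathbf1$, take $-h'_\sigma$ rather than $h'_\sigma$ as the official symbol; this only exchanges the shifts $0$ and $1$ in its constraints. Then $\omega_{\mathbf1,1}$ gives every official symbol the value $1$, so in it $d(f,g,j)=j\bmod2$.

For each old or new constraint, define two numbers. Let $\delta$ be its old bound, or $\frac12,\frac12,0$ respectively for the events \eqref{eq:events}. Let $\bar\delta$ be the value of its left side under a uniformly random $\omega_{\sigma,\zeta}$. The last sentence of Lemma~\ref{lem:machine} ensures $\bar\delta>0$. Choose $M$ so that, for all constraints, $\frac{M-1}2(\delta+\bar\delta)$ is an even integer and $\frac{M-1}2\bar\delta>32$. Let $\mathcal S'$ be the system in which each constraint has the bound $m/M$, where
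\[
m=\tfrac{M-1}2(\delta+\bar\delta)+(j\bmod2).
\]
Thus $m\equiv j\pmod 2$.

A solution of $\mathcal S$ yields the following solution of $\mathcal S'$. With probability $\frac1M$ use $\omega_{\mathbf1,1}$. With probability $\frac{M-1}{2M}$ use a uniformly random $\omega_{\sigma,\zeta}$. With probability $\frac{M-1}{2M}$ use the solution of $\mathcal S$, with all $h_\sigma=-h'_\sigma$ equal to an independent fair sign.

Conversely, suppose that mixtures of step interpretations satisfy $\mathcal S'$ with error $o(1)$. The three bounds for \eqref{eq:events} sum to $1$. Hence each is attained up to $o(1)$, and all three events occur together with probability $o(1)$. So the event $E_\sigma=\{h_\sigma=h'_\sigma\}$ has the probability prescribed above, up to $o(1)$. On $E_\sigma$, every old $f$ equals $\sigma(f)h_\sigma$, except with probability $o(1)$. Distinct members of $\mathcal Z$ are not proportional, so the events $E_\sigma$ overlap with probability $o(1)$.

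It follows that their union contributes $\frac mM-\frac{M-1}{2M}\delta+o(1)$ to each old constraint. Its complement has probability $\frac{M-1}{2M}+o(1)$ and depends only on the interpretation. Conditioning on the complement shows that $\mathcal S$ is almost solvable.

\emph{Replacing constraints by paths.} A \emph{window} is a pair $(t,J)$, where $t\in\mathbb Z$ and $J\subseteq\{t,\dots,t+7\}$ is a set of \emph{live} cells. We represent it by a vertex $a$ with $I_a=J-t$, and call $(-1)^tf_a(\xi_t,\dots,\xi_{t+7})$ its \emph{sign}. Two windows at positions $t$ and $t+1$ that agree on their common cells may be joined by an arc $e$ from the first to the second. Then $d(e)$ is the probability that their signs differ.

Take a vertex for each symbol $f$ of $\mathcal S'$, with $I_f=\{0,\dots,k_f-1\}$. For a constraint $d(f,g,j)\le m/M$, put $J=I_f\cup(I_g+j)\subseteq\{0,\dots,6\}$. Start with the window $(j,I_g+j)$, represented by $g$. Slide it left to position $j+k_g-8$ and then right to position $0$, making each cell of $J$ live whenever it enters. This takes at most $16$ steps, keeps the cells $I_g+j$ live, and ends at $(0,J)$. Do the same from $(0,I_f)$, represented by $f$, with $0$ in place of $j$.

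Join the two walks by a \emph{middle part} that oscillates between $(0,J)$ and $(-1,J)$. Since $m\equiv j\pmod2$, the total length can be made exactly $m$. Represent all inner windows by new vertices. These paths form the template.

By the triangle inequality, $d(f,g,j)$ is at most the sum of $d(e)$ along the path. So if the template is almost solvable, then so is $\mathcal S'$.

Now take the solution of $\mathcal S'$ constructed above. On each path choose a random arc. Give the windows before it the sign of the first window, and those after it the sign of the last window. A middle arc is always an admissible choice, since the necessary cells are live. For the constant interpretations, every arc is admissible.

The interpretations coming from $\mathcal S$ contribute at most $\frac{M-1}{2M}\delta\le\frac{m-32}M$ to the constraint. For these, choose uniformly among the middle arcs, of which there are at least $m-32$. This contributes at most $1/M$ to each $d(e)$. For the constant interpretations, choose each arc in proportion to the unused part of its bound $1/M$. The total contribution is at most $m/M$, so all $d(e)\le1/M$.
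\end{proof}

\section{Undecidability of the implication problem}

Fix a rational $p$ with $0<p\le\frac12$, and a template with bound $1/M$ and nonempty arc set $E$. For $e:a\to b$ write $e_1=a$ and $e_0=b$. Choose $r$ with $3^r\ge M$, and put
\[
H=r|E|+1,\qquad\Omega=4H3^r,\qquad\theta=\frac{2p}{1+1/(M\Omega)}<1 .
\]
Partition $\{1,\dots,H-1\}$ into sets $B_e$, $e\in E$, of size $r$.

An arc $e$ will be represented by a path in a conflict graph that zigzags at the scales in $B_e$. The assumptions cannot forbid additional zigzags. However, a path that zigzags for two different arcs will be too long to impose any constraint.

\begin{definition}\label{def:atoms}
Write $u\rightsquigarrow v$ for the pair $\langle u,v\rangle$. The atom $x|y$ has the following pairs, where $l,h$ range over the integers with $-H\le l<0<h\le H$ and differently named variables are distinct:
\begin{gather*}
o\rightsquigarrow o,\qquad o\rightsquigarrow o'\rightsquigarrow o,\qquad
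w_{-H+1}\rightsquigarrow\dots\rightsquigarrow w_H,\qquad
z_{-H-6}\rightsquigarrow\dots\rightsquigarrow z_H,\\
U^{l,h}_{l+1}\rightsquigarrow\dots\rightsquigarrow U^{l,h}_{h-1}\rightsquigarrow o,\qquad
o\rightsquigarrow D^{l,h}_{l+1}\rightsquigarrow\dots\rightsquigarrow D^{l,h}_{h-1}.
\end{gather*}
A row $s$ has $\Up(l,h)$ if $s(U^{l,h}_0)=s(o)$, and $\Down(l,h)$ if $s(D^{l,h}_0)=s(o)$. We say that $s$
\begin{itemize}[nosep]
\item is \emph{active} if $s(o')=s(o)$;
\item is \emph{central} if it has $\Up(-H,H)$ and $\Down(-H,H)$;
\item is \emph{straight at} $i$, for $1\le i<H$, if it has $\Up(-i,i+1)$ and $\Down(-i-1,i)$;
\item \emph{rejects} $e$ if it is straight at some $i\in B_e$;
\item is an \emph{$e$-witness} if it is central and rejects every arc of $E$ other than $e$.
\end{itemize}
The set $\Sigma$ expresses the following conditions on a team $T$.
\begin{enumerate}[label=(C\arabic*),align=left]
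\item No central row rejects all of $E$.
\item If $s$ is an $e$-witness, $t$ is an $e'$-witness, $s(o)=t(o)$ and $s(w_i)=t(w_j)$ with $i,j\in\{0,1\}$, then $e_i=e'_j$.
\item If $s$ is an $e$-witness, the values $s(z_{1-j})$, $j\in I_e$, are pairwise distinct.
\item At most $\theta|T|$ rows are active.
\item At most $\theta|T|/(4H)$ rows are central.
\end{enumerate}
\end{definition}

Finitely many atoms suffice for $\Sigma$. Being a witness is a finite disjunction of conjunctions of equalities. So (C1) and (C3) forbid finitely many conjunctions of equalities in one row, and Lemma~\ref{lem:basic}(ii) expresses them by atoms of degree $0$. The same lemma expresses (C4) and (C5) by one atom each.

For (C2), fix $e,e',i,j$ with $e_i\ne e'_j$, and one conjunction for each of the two witnesses. Use an atom of degree $0$ with the pairs $\langle o,o\rangle$ and $\langle w_i,w_j\rangle$, a pair $\langle u,o\rangle$ for each required equality $s(u)=s(o)$, and a pair $\langle o,u\rangle$ for each required equality $t(u)=t(o)$.

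For a digraph $C$, let $\widetilde C$ be the undirected graph on $C\times\mathbb Z$ in which $(s,i)$ is adjacent to $(t,i+1)$ whenever $s\to t$. We call $i$ the \emph{height} of $(s,i)$, and use the following terms.
\begin{itemize}[nosep]
\item A vertex \emph{reaches $h$ within $(l,h)$} if a path leads from it to height $h$ with all other vertices at heights strictly between $l$ and $h$. Reaching $l$ is defined in the same way.
\item An \emph{$i$-crossing} is a path between heights $-i$ and $i$ whose inner vertices have heights strictly between them.
\item A \emph{block} is a component of the subgraph on the heights $-H<i<H$.
\item A \emph{star} is a component of the subgraph on the heights $-H<i\le H$.
\end{itemize}

Suppose that $C$ is the conflict graph of $x|y$ on a team. Along a path of vertices $(s,i)$ with $l<i<h$, the values $s(o)$, $s(U^{l,h}_i)$ and $s(D^{l,h}_i)$ are constant. It follows that
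\begin{equation}\label{eq:flags}
\begin{aligned}
&\text{if $(s,0)$ reaches $h$ within $(l,h)$, then $s$ has }\Up(l,h);\\
&\text{if $(s,0)$ reaches $l$ within $(l,h)$, then $s$ has }\Down(l,h).
\end{aligned}
\end{equation}
Let $\ell_i(s)=3^{-k}$, where $k$ is the number of $j\in\{1,\dots,i-1\}$ at which $s$ is not straight. Put $\ell=\ell_H$.

\begin{lemma}\label{lem:kraft}
Let $C$ be the conflict graph of $x|y$ on a team, and let $1\le i\le H$. Every $i$-crossing $\pi$ in $\widetilde C$ satisfies $\sum_{(s,0)\in\pi}\ell_i(s)\ge1$.
\end{lemma}
\begin{proof}
We use induction on $i$, the case $i=1$ being clear. An $(i+1)$-crossing contains an odd number of $i$-crossings, and their interiors are disjoint. If there are at least three, use $\ell_{i+1}\ge\ell_i/3$.

Suppose there is exactly one. Traversed upwards, the path stays below $i$ before this $i$-crossing and above $-i$ after it. By \eqref{eq:flags}, its rows at height $0$ are all straight at $i$. Hence $\ell_{i+1}=\ell_i$ on them.
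\end{proof}

\begin{lemma}\label{lem:yes}
If the template is solvable, then $\Sigma\models x|_p y$.
\end{lemma}
\begin{proof}
Let $T\models\Sigma$, and let $C$ be the conflict graph of $x|y$ on $T$. We delete a small random set of rows so that the rest of $C$ is bipartite.

\emph{Spins.} For each $e$-witness $s$ and $i\in\{0,1\}$, mark the star containing $(s,i)$ with the vertex $e_i$ of the template. As $(s,i)$ ranges over a star, the values $s(o)$, $s(w_i)$ and $s(z_i),s(z_{i-1}),\dots,s(z_{i-7})$ do not change. By (C2), each star therefore has at most one mark.

Draw an interpretation from a solution of the template, and an independent uniform label $\xi_v\in[0,1]$ for each value $v$ of a variable $z_i$ in $T$. If the star of $(s,i)$ is marked $a$, put
\[
\spin(s,i)=f_a\bigl(\xi_{s(z_i)},\xi_{s(z_{i-1})},\dots,\xi_{s(z_{i-7})}\bigr).
\]
If it is unmarked, put $\spin(s,i)=1$. The spin is constant on stars. Hence
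\[
\varepsilon(s,i)=-\spin(s,i)\spin(s,i+1),\qquad -H<i<H,
\]
is constant on blocks. For an $e$-witness $s$, condition (C3) gives
\begin{equation}\label{eq:witness}
\Pr[\varepsilon(s,0)=-1]=d(e)\le1/M .
\end{equation}

\emph{Cuts.} Call $(s,H-1)$ a \emph{top vertex} if $s$ has an outgoing arc, and $(s,-H+1)$ a \emph{bottom vertex} if $s$ has an incoming arc. Call a block \emph{full} if it has vertices of both kinds. On each block we define $\chi$ with values in $\{0,1\}$, equal to $1$ on top vertices and $0$ on bottom vertices. On a block that is not full, let $\chi$ be a suitable constant.

In a full block, give $(s,0)$ the length $\ell(s)$ and all other vertices the length $0$. Let $\dist(v)$ be the least total length of a path in the block from a bottom vertex to $v$, including $v$. By Lemma~\ref{lem:kraft}, top vertices have distance at least $1$. Choose $\kappa$ uniformly in $(0,1)$, independently of the spins, and put $\chi(v)=1$ exactly when $\dist(v)>\kappa$.

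Delete $s$ if $(s,0)$ lies in a full block, $\varepsilon(s,0)=-1$, and
\[
\dist(s,0)-\ell(s)\le\kappa<\dist(s,0).
\]
If $\chi$ differs on two adjacent vertices of a block with $\varepsilon=-1$, then the vertex with $\chi=1$ is $(s,0)$ for a deleted row $s$.

By \eqref{eq:flags}, only central rows can be deleted. By (C1), a central row $s$ fails to reject at least one arc. If it fails to reject exactly one, it is a witness and $\ell(s)\le3^{-r}$, and \eqref{eq:witness} applies. Otherwise $\ell(s)\le3^{-2r}\le3^{-r}/M$. In both cases $s$ is deleted with probability at most $3^{-r}/M$. By (C5), we can fix an outcome in which at most $\theta|T|/(M\Omega)$ rows are deleted.

\emph{The colouring.} Put
\[
\col(s)=\spin(s,H)\prod_{-H<i<H}\varepsilon(s,i)^{\chi(s,i)} .
\]
Suppose that $s\to t$ and neither row is deleted. For $-H<i<H-1$, the factors of $(s,i)$ and $(t,i+1)$ agree. The top vertex $(s,H-1)$ has the factor $\varepsilon(s,H-1)$, and the bottom vertex $(t,-H+1)$ has the factor $1$. Finally,
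\[
\spin(t,H)=\spin(s,H-1)=-\varepsilon(s,H-1)\spin(s,H).
\]
Thus $\col(t)=-\col(s)$.

Both ends of every arc are active, and in particular the deleted rows are active. Among the remaining active rows, delete the smaller colour class as well. No arc is left. By (C4), the total number of deleted rows is at most
\[
\frac12\Bigl(\theta+\frac{\theta}{M\Omega}\Bigr)|T|=p|T| .\qedhere
\]
\end{proof}

For the converse we construct a counterexample team.

\begin{lemma}\label{lem:no}
If the template is not almost solvable, then $\Sigma\not\models x|_p y$.
\end{lemma}
\begin{proof}
\emph{A finite graph.} Fix $\eta>0$ such that every mixture of step interpretations has $d(e)>1/M+\eta$ for some $e$. Take $N>\max(9,36/\eta)$. A word is \emph{admissible for} $I$ if its entries at positions in $I$ are distinct elements of $\{1,\dots,N\}$ and its other entries are $0$.

Let $G$ have the vertices $(a,n_0\dots n_7)$, with words admissible for $I_a$. For each $e:a\to b$ and each word $n_0\dots n_8$ admissible for $I_e$, it has an \emph{$e$-arc} from $(a,n_0\dots n_7)$ to $(b,n_1\dots n_8)$.

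A $2$-colouring of $G$ extends to a step interpretation on the grid of side $1/N$. The fraction of monochromatic $e$-arcs differs from $d(e)$ by at most $\binom92/N<\eta$. By the minimax theorem, there is a rational probability vector $(\lambda_e)_{e\in E}$ such that, when $\lambda_e$ is divided equally among the $e$-arcs,
\begin{equation}\label{eq:mono}
\text{every $2$-colouring of $G$ has monochromatic arcs of total weight more than }1/M .
\end{equation}

\emph{Spines and legs.} For $e\in E$, define oriented paths $Q^e_i$ from height $-i$ to height $i$, where each arc points one unit upwards. The path $Q^e_1$ consists of two upward steps. The path $Q^e_{i+1}$ consists of an upward step, an inner part and an upward step. The inner part is $Q^e_i$ if $i\notin B_e$. If $i\in B_e$, it is $Q^e_i$, followed by $Q^e_i$ traversed backwards, followed by $Q^e_i$. Each $Q^e_i$ has its inner vertices strictly between heights $-i$ and $i$. The path $Q^e_H$ has exactly $3^r$ vertices at height $0$, and its length is even and at most $2H3^r$.

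We build a digraph $C$. For each vertex $v$ of $G$, take a \emph{spine}: a directed path of length $2H-1$ from $v^-$ to $v^+$, with local heights $-H+1,\dots,H$. For each $e$-arc $v\to\tilde v$, take a \emph{leg}: a copy of $Q^e_H$, with its own local heights, whose lower end is $v^-$ and whose upper end is $\tilde v^+$. Finally, add one isolated arc.

\emph{The rows.} We turn each vertex $s$ of $C$ into a row.
\begin{itemize}[nosep]
\item Put $s(o)=s(o')=0$.
\item Put $s(U^{l,h}_i)=0$ if $(s,i)$ reaches $h$ within $(l,h)$ in $\widetilde C$, and $1$ otherwise. Define $s(D^{l,h}_i)$ likewise by reaching $l$.
\item Let $s(w_i)$ be the star of $\widetilde C$ that contains $(s,i)$.
\item If $s$ has local height $k$ on the spine with word $n_0\dots n_7$, put $s(z_i)=n_{k-i}$. If it has local height $k$ on the leg with word $n_0\dots n_8$, put $s(z_i)=n_{k+1-i}$. Entries outside a word are read as $0$. On the isolated arc put $s(z_i)=0$.
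\end{itemize}
The two definitions of $s(z_i)$ agree where a leg meets a spine. At the lower end, both use the index $-H+1-i\le7$. At the upper end, the leg uses the index $H+1-i\ge1$, and the word of the spine is that of the leg without its first entry. By construction, each arc $s\to t$ of $C$ satisfies $s(x)=t(y)$. Any further conflicts will only strengthen our lower bound.

\emph{Conditions \textup{(C1)--(C3)}.} Call the vertices $(v^\pm,i)$ of $\widetilde C$ \emph{junctions}. Heights in a block differ by at most $2H-2$. So a block contains no whole spine or leg, and hence at most one junction. If it contains $(v^-,i)$, then it and its neighbours have heights at least $i$, so it does not reach $-H$. If it contains $(v^+,i)$, it similarly does not reach $H$. A block without junctions reaches both heights exactly when it is the interior of a leg, placed at its local heights. The central rows are therefore exactly the vertices of local height $0$ on the legs.

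Let $s$ be such a vertex on the leg of an $e$-arc, and let $1\le i<H$. Then $s$ lies in a copy of $Q^e_i$ inside a copy of $Q^e_{i+1}$. If $i\notin B_e$, following this copy in both directions shows that $s$ is straight at $i$. If $i\in B_e$, then $\Up(-i,i+1)$ fails in the first two copies of $Q^e_i$, and $\Down(-i-1,i)$ fails in the last two. So $s$ rejects exactly the arcs other than $e$. This proves (C1), and shows that $s$ is a witness only for $e$. Since $s(z_{1-j})=n_j$, condition (C3) holds too.

Heights in a star differ by at most $2H-1$, so a star contains no whole leg. Hence the star containing $(v^-,-H+1)$ and $(v^+,H)$ contains no other junction, and it determines $v$. For a central row $s$ on the leg of $v\to\tilde v$, the value $s(w_1)$ is this star for $v$, and $s(w_0)$ is this star for $\tilde v$. This proves (C2).

\emph{Weights.} The \emph{route} of an arc $v\to\tilde v$ of $G$ is the path from $v^-$ along its leg to $\tilde v^+$, and then down the spine to $\tilde v^-$. It has odd length at most $\Omega$. Give each arc of a spine or leg the total weight of the arcs of $G$ whose routes use it. Weight the isolated arc so that the arc weights of $C$ sum to $\Omega$.

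Give each row half the total weight of its incident arcs. These rows have total weight $\Omega$, and the central ones have total weight $3^r$. Add a row of pairwise distinct new values, which is neither active nor central, so that the total weight becomes $\Omega/\theta$. The resulting team satisfies (C4) and (C5), and thus satisfies $\Sigma$.

Consider a set of rows whose deletion destroys all conflicts, counting rows of weight $0$ as deleted. It meets every arc of $C$. Colour each vertex $v$ of $G$ according to whether $v^-$ is deleted. The route of a monochromatic arc has odd length, so it contains an arc of $C$ with both ends deleted. By \eqref{eq:mono}, the arcs of $C$ with both ends deleted have total weight more than $1/M$. The deleted rows thus have weight more than
\[
\frac12\Bigl(\Omega+\frac1M\Bigr)=p\cdot\frac\Omega\theta ,
\]
and the team does not satisfy $x|_p y$.
\end{proof}

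\begin{theorem}[Undecidability]\label{thm:undecidable}
Fix a rational $p$ with $0<p\le\frac12$. Given $x|y$ and a finite set $\Sigma$ of approximate exclusion atoms of rational degrees, deciding whether $\Sigma\models x|_p y$ is $\Pi^0_1$-complete. This remains true if all but two atoms of $\Sigma$ have degree $0$.
\end{theorem}
\begin{proof}
A counterexample is a finite weighted team on the variables of the input, and it can be checked effectively. So the problem is in $\Pi^0_1$.

Given a two-counter machine, apply Lemma~\ref{lem:machine}, Lemma~\ref{lem:template} and Definition~\ref{def:atoms}. If the machine does not halt, the template is solvable, and $\Sigma\models x|_p y$ by Lemma~\ref{lem:yes}. If it halts, the template is not almost solvable, and $\Sigma\not\models x|_p y$ by Lemma~\ref{lem:no}. Only the atoms for (C4) and (C5) have positive degree.
\end{proof}

\begin{corollary}
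For each rational $p$ with $0<p\le\frac12$, no proof system with a recursively enumerable derivability relation is sound and complete for the instances in Theorem~\ref{thm:undecidable}. In particular, \textup{(Lim)} cannot be omitted from Theorem~\ref{thm:complete}, even for finite sets of assumptions of rational degrees.
\end{corollary}
\begin{proof}
A $\Pi^0_1$-complete set is not recursively enumerable. Derivability by (Sel) alone is recursively enumerable for these instances, because each intermediate degree may be taken to be the least one allowed by its application of (Sel), and this degree is rational.
\end{proof}

\section{Conclusion and directions for further research}

The rules (Sel) and (Lim) axiomatize approximate exclusion for all degrees and all sets of assumptions. From finitely many assumptions, every degree strictly above the least implied one has a one-step derivation. The undecidability in Theorem~\ref{thm:undecidable} therefore arises from comparing $p$ exactly with that least degree.

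Our reduction leaves several cases open. It uses long atoms, and we do not know whether the problem is decidable when their length is bounded. It uses two assumptions of positive degree, and we do not know the answer when all assumptions have degree $0$ and $p$ is part of the input. Finally, although the problem with $p$ as part of the input is undecidable, we have not determined its status for a fixed $p$ with $\frac12<p<1$.

\end{document}
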